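# Optimal Placement of the Fictitious Point and Sharp Step-Size Bounds for 1D Port-Hamiltonian Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The port-Hamiltonian element of van Huijgevoort, Weiland and Zwart contains a fictitious point, which they put at the middle of each cell. This paper determines the placement that gives the largest stable explicit time step for a uniform lossless line with $N$ cells. If the inputs are fixed, a Chebyshev node is asymptotically optimal among all meshes and placements. It raises the step from order $N^{-2}$ to order $N^{-1}$ and makes the feedthrough exponentially small. If inputs and outputs must be interchangeable, there is a barrier for all conforming elements whose flow spaces contain the constants. On every mesh, Gauss's arithmetic–geometric mean of the two critical steps is at most $N^{-1}\tan(\pi/4N)$ times the travel time. This bound is attained for every $N$, and it is asymptotically sharp for every subexponential ratio of the two steps.

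## 1 Introduction

A numerical model of a physical component is most useful if it conserves energy, can be connected to any environment, and is cheap to simulate. For distributed port-Hamiltonian systems [1], the first two aims have led to discretizations in which every cell is a small port-Hamiltonian system with its own ports. Examples are the element of Golo, Talasila, van der Schaft and Maschke [2] and its pseudo-spectral relatives [3]. Such elements have a direct feedthrough. It is unphysical for a wave, but it is also what allows inputs and outputs to be exchanged without algebraic constraints.

Van Huijgevoort, Weiland and Zwart [4] enrich the element with a fictitious interior point. Their aims include efficiency, freedom in the choice of inputs, and relief from instantaneous power flow. Their framework allows any interior point, and their explicit shape functions use the midpoint. We ask where the point should go, and whether any shape functions can serve all of these aims together.

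The closest earlier results are the following. The lowest-order element of [2] is the mixed finite element scheme of [5, 6]. Its spectrum is explicit, and its highest frequency on a uniform mesh is of order $N^2$. Aydın [7] treats all repeated cells that propagate every frequency and proves, among other things, that the admissibility constant of the boundary observation grows at least like $N^2$. Kotyczka, Maschke and Lefèvre [8] remove the feedthrough with a weak formulation adapted to prescribed inputs. They also compare weighted versions of [2] numerically and point out the effect of upwinding in the wrong direction. We know of no earlier study of the position of the fictitious point, and of no bound that links the two choices of inputs.

Let $\tau_+$ and $\tau_-$ be the critical time steps for these two choices, on a uniform line of length $\ell$ and unit wave speed. We prove the following.

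(i) Placing the fictitious point at the fraction $\sin^2(\pi/8)$ of each cell of a uniform mesh gives $\tau_+\ge \ell/(4\sqrt3N)$. No mesh and no placement improves on this by more than a factor $1+O(1/N)$.

(ii) For every mesh and all conforming elements whose flow spaces contain the constants,
$$\operatorname{agm}(\tau_+,\tau_-)\le\frac{\ell}{N}\tan\frac{\pi}{4N}.$$
The elements may have any order and may differ from cell to cell. In particular, a step of order $1/N$ for one choice of inputs forces an exponentially small step for the other.

(iii) As long as $\log(\tau_+/\tau_-)=o(N)$, this inequality describes asymptotically which pairs of steps can be reached. For fictitious-point elements the same is true with the right-hand side divided by $2\sqrt3$, and the optimal positions follow the Jacobi function $\operatorname{dn}$.

(iv) For smooth solutions of nonlinear systems with uniformly convex, sufficiently regular energy, every placement converges at first order, with a constant independent of the placement.

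The proofs compare an arbitrary model with a chain of sections that have one inductance and one capacitance each. The Schwarz lemma is then applied to the image transfer function of that chain. Image parameters come from filter theory [9], and the use of conformal maps for band spectra is classical [10]. Elliptic functions also appear, for a different objective, in optimal finite-difference grids [11].

Section 2 poses the problem and Section 3 derives the state equations. Section 4 contains the main results, which Section 5 evaluates for the example of [4]. Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem formulation

On $Z=[0,\ell]$ we identify one-forms with their densities and consider
$$\partial_tp=-\partial_ze^q,\qquad \partial_tq=-\partial_ze^p,\qquad e^p=\mathcal H_p'(p),\qquad e^q=\mathcal H_q'(q).\tag{1}$$
The energy densities $\mathcal H_p,\mathcal H_q\in C^2(\mathbb R)$ have positive second derivatives. The *unit line* is the case $\mathcal H_p=p^2/2$, $\mathcal H_q=q^2/2$. Norms and inner products are those of $L^2$, and $\Pi_P$ is the orthogonal projection onto a subspace $P$.

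Take a mesh $0=z_0<\dots<z_N=\ell$ with cells $Z_i=[z_{i-1},z_i]$ of lengths $h_i$.

**Definition 1.** An *element* on $Z_i$ is a pair of flow spaces $P_i,Q_i\subset L^\infty(Z_i)$ of the same finite dimension, both containing the constants. A *discretization* is a mesh with an element on each cell. Put $P=\bigoplus P_i$, $Q=\bigoplus Q_i$ and
$$\mathcal E^q=\{e\in H^1(Z):e'\in P\},\qquad \mathcal E^p=\{e\in H^1(Z):e'\in Q\}.$$
The *aggregated model* has state $(p,q)\in P\times Q$, efforts $(e^p,e^q)\in\mathcal E^p\times\mathcal E^q$, and equations
$$\dot p=-(e^q)',\qquad \dot q=-(e^p)',\qquad \Pi_Pe^p=\Pi_P\mathcal H_p'(p),\qquad \Pi_Qe^q=\Pi_Q\mathcal H_q'(q).\tag{2}$$

These elements are conforming in the sense that the efforts are continuous and the two conservation laws hold exactly. The last two equations say that the moments of the efforts form the gradient of $H=\int_Z(\mathcal H_p+\mathcal H_q)$ restricted to $P\times Q$. Integration by parts gives the power balance $\dot H=e^p(0)e^q(0)-e^p(\ell)e^q(\ell)$.

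Taking only constants for $P_i$ and $Q_i$ gives the lowest-order element of [2].

**Definition 2.** The *fictitious-point element* with position $\mu_i\in(0,1)$ has for $P_i$ the functions that are constant on either side of $m_i=z_{i-1}+\mu_ih_i$, and for $Q_i$ the affine functions.

Here $e^q$ is piecewise affine with a kink at $m_i$, and $e^p$ is quadratic. For $\mu_i=1/2$, (2) is the lossless model of [4] with the shape functions of its Appendix A.

There are two ways to prescribe one effort at one end and the other effort at the other end:

- choice $+$, with inputs $e^q(0)$ and $e^p(\ell)$;
- choice $-$, with inputs $e^q(\ell)$ and $e^p(0)$.

The inputs of each choice are, up to sign, the outputs of the other. Let $\omega_\pm$ be the highest frequency of (2) for the unit line with zero inputs. The *critical step* $\tau_\pm=2/\omega_\pm$ is the stability limit of the Störmer–Verlet method. We set $\tau_\pm=0$ if the choice does not give an explicit differential equation on $P\times Q$.

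- **Problem 1.** For given $N$, which mesh and which fictitious points maximize $\tau_+$?
- **Problem 2.** Which pairs $(\tau_+,\tau_-)$ can be reached, with fictitious-point elements and with arbitrary elements?

## 3 The aggregated model in state space coordinates

### 3.1 State equations

Let $(Vf)(z)=\int_0^zf$, so that $(V^*f)(z)=\int_z^\ell f$. Define
$$V_+=\Pi_QV|_P,\qquad V_-=\Pi_QV^*|_P .$$
Eliminating the efforts from (2) gives, for the two choices,
$$\begin{aligned}
V_+\dot p&=\Pi_Q\big(e^q(0)-\mathcal H_q'(q)\big),& V_+^*\dot q&=\Pi_P\big(\mathcal H_p'(p)-e^p(\ell)\big),\\
V_-\dot p&=\Pi_Q\big(\mathcal H_q'(q)-e^q(\ell)\big),& V_-^*\dot q&=\Pi_P\big(e^p(0)-\mathcal H_p'(p)\big).
\end{aligned}\tag{3}$$
The model is explicit exactly when $V_\pm$ is invertible. The frequencies of the unit line are then the singular values of $V_\pm^{-1}$. In all cases,
$$\tau_+=2\min_{\substack{0\ne e\in\mathcal E^q\\ e(0)=0}}\frac{\|\Pi_Qe\|}{\|e'\|},\qquad
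\tau_-=2\min_{\substack{0\ne e\in\mathcal E^q\\ e(\ell)=0}}\frac{\|\Pi_Qe\|}{\|e'\|}.\tag{4}$$

**Remark 1.** The same numbers govern the nonlinear model. At a state $(p,q)$, put $G_p=\Pi_P\mathcal H_p''(p)|_P$ and $G_q=\Pi_Q\mathcal H_q''(q)|_Q$. The frequencies of the linearization are the singular values of $G_p^{1/2}V_\pm^{-1}G_q^{1/2}$. Its critical step therefore lies between $\tau_\pm/c_{\max}$ and $\tau_\pm/c_{\min}$, where $c_{\min}^2=\inf_Z\mathcal H_p''(p)\,\inf_Z\mathcal H_q''(q)$ and $c_{\max}$ is defined with suprema.

### 3.2 Feedthrough

Write $\mathcal E_i^p,\mathcal E_i^q$ for the effort spaces restricted to $Z_i$.

**Proposition 1.** *Suppose $\tau_+,\tau_->0$. On each cell there are unique $\kappa_i\in\mathcal E_i^q$ and $\lambda_i\in\mathcal E_i^p$ with*
$$\Pi_Q\kappa_i=0,\quad\kappa_i(z_{i-1})=1,\qquad \Pi_P\lambda_i=0,\quad\lambda_i(z_i)=1 .$$
*The number $\theta_i=\kappa_i(z_i)$ is nonzero and equals $\lambda_i(z_{i-1})$. A function $e\in\mathcal E^q_i$ is uniquely determined by arbitrary values of $e(z_{i-1})$ and $\Pi_Qe$, and*
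$$e(z_i)-\theta_ie(z_{i-1})=\langle\lambda_i',\Pi_Qe\rangle.\tag{5}$$
*For choice $+$, the direct gain from each end of $Z$ to the other is $\Theta=\prod_i\theta_i$. The nonzero off-diagonal blocks of $V_\pm^{-1}$ are*
$$\begin{aligned}
(V_+^{-1})_{ij}&=\theta_{j+1}\cdots\theta_{i-1}\;\kappa_i'\,\langle\lambda_j',\cdot\rangle, && i>j,\\
(V_-^{-1})_{ij}&=(\theta_i\cdots\theta_j)^{-1}\,\kappa_i'\,\langle\lambda_j',\cdot\rangle, && i<j.
\end{aligned}\tag{6}$$

**Proof.** The operators $V_\pm$ are block triangular, and their diagonal blocks are the corresponding operators of single cells. These blocks are thus invertible. Hence $e\in\mathcal E_i^q$ is uniquely determined by arbitrary values of $\Pi_Qe$ and of $e$ at either one of the two ends. Taking adjoints gives the same for $\mathcal E_i^p$. This defines $\kappa_i$ and $\lambda_i$ and shows that $\theta_i\ne0$.

Since $\langle e',\lambda_i\rangle=0$, integration by parts gives (5) with $\lambda_i(z_{i-1})$ in place of $\theta_i$. The choice $e=\kappa_i$ shows that the two numbers agree. On a cell where $\Pi_Qe=0$, the function $e$ is a multiple of $\kappa_i$, and similarly for $\mathcal E^p$. Propagating end values from cell to cell gives $\Theta$. It also gives (6), because $\Pi_Qe=V_+e'$ when $e(0)=0$ and $\Pi_Qe=-V_-e'$ when $e(\ell)=0$. ∎

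Ratios like $\theta_i$ also decide the stability of collocation for first-kind Volterra equations [12].

## 4 Critical steps in 1D

On the reference cell $[0,1]$ we write $\bar e$ for the mean of $e$ and put $\psi(z)=2z-1$. Then
$$\|\psi\|^2=\tfrac13,\qquad\langle e',\psi\rangle=e(0)+e(1)-2\bar e.\tag{7}$$

### 4.1 The fictitious-point element

**Proposition 2.** *For fictitious-point elements, $\tau_\pm>0$ and $\theta_i=\mu_i/(1-\mu_i)$. If $\mu_i=\mu<1/2$ for all $i$, then on every mesh*
$$\tau_+\ge(1-2\mu)\sqrt{\mu(1-\mu)/3}\;\min_ih_i.\tag{8}$$

**Proof.** Work on the reference cell and put $d=1-2\mu$, $\nu=\mu(1-\mu)$. The quadratic $\frac{d}{dz}[z(z-\mu)(z-1)]$ is orthogonal to $P$. Its end values are $\mu$ and $1-\mu$, and its derivative is $d+3\psi$. For $e\in\mathcal E^q$ with $e(0)=x$ and $e(1)=y$, integration by parts gives
$$(1-\mu)y-\mu x=d\,\bar e+3\langle e,\psi\rangle.\tag{9}$$
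If $\Pi_Qe=0$ and one end value vanishes, then so does the other. In that case $e$ is a multiple of a hat function and has mean zero, so $e=0$. Hence $\tau_\pm>0$, and (9) gives $\theta=\mu/(1-\mu)$.

The function $\Pi_P\psi$ takes the values $\mu-1$ and $\mu$, so
$$\|\Pi_P\psi\|^2=\nu.\tag{10}$$
Put $\delta=(y-x)/2$ and $\sigma=(x+y)/2-\bar e$. Expand in the orthogonal bases $\{1,\Pi_P\psi\}$ of $P$ and $\{1,\psi\}$ of $Q$. By (7), (9) and (10),
$$\|e'\|^2=4\delta^2+\frac{4\sigma^2}{\nu},\qquad\|\Pi_Qe\|^2=\bar e^2+\frac{(\delta+d\sigma)^2}{3}.\tag{11}$$
Since $y^2-x^2=4\delta(\sigma+\bar e)$, it follows that
$$\|\Pi_Qe\|^2-\frac{d^2\nu}{12}\|e'\|^2-\frac d6(y^2-x^2)=\Big(\bar e-\frac{d\delta}3\Big)^2+\frac{\delta^2}3\Big(1-\frac{d^2}3-d^2\nu\Big)\ge0.$$
Rescale this inequality to each cell and sum. If $e(0)=0$ and $d>0$, the end terms telescope to a nonnegative number, so
$$\sum_ih_i^{-1}\|\Pi_Qe\|_{Z_i}^2\ge\frac{d^2\nu}{12}\sum_ih_i\|e'\|_{Z_i}^2.$$
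Now (4) gives (8). ∎

Moving the point does not lower the order of convergence in the energy norm. First order is the best possible there, since the discrete $p$ is piecewise constant.

**Proposition 3.** *Let $\mathcal H_p,\mathcal H_q\in C^3(\mathbb R)$ have bounded third derivatives, and second derivatives between two positive constants. Let $x=(p,q)\in C^2([0,t_*]\times Z)$ solve (1). Let $x_N$ solve either system in (3) with fictitious-point elements, with the inputs of $x$ and the orthogonally projected initial state. Then*
$$\max_{0\le t\le t_*}\|x_N(t)-x(t)\|\le C\max_ih_i,$$
*where $C$ is independent of the mesh and of $\mu_1,\dots,\mu_N$.*

**Proof.** See Appendix C. ∎

### 4.2 Comparison with a chain

A *chain* consists of numbers $L_i,C_i>0$ and $s_i\in(0,1)$ for $i=1,\dots,N$. Put $r_i=1-s_i$ and define, for $x=(x_0,\dots,x_N)$,
$$\mathsf a(x)=\sum_i\frac{(x_i-x_{i-1})^2}{L_i},\qquad\mathsf b(x)=\sum_iC_i(s_ix_{i-1}+r_ix_i)^2.$$
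The form $\mathsf b$ is positive definite on each of the hyperplanes $x_0=0$ and $x_N=0$. Let $\Omega_+^2$ and $\Omega_-^2$ be the maxima of $\mathsf a/\mathsf b$ on these hyperplanes, in that order.

**Proposition 4.** *Suppose $\tau_+,\tau_->0$. Then $\tau_\pm\le2/\Omega_\pm$ for the chain*
$$s_i=\frac{|\theta_i|}{1+|\theta_i|},\qquad L_i=C_i=h_i.\tag{12}$$
*For fictitious-point elements the same holds for the chain*
$$s_i=\mu_i,\qquad L_i=\mu_i(1-\mu_i)h_i,\qquad C_i=h_i/3.\tag{13}$$

**Proof.** Work on the reference cell and drop the index. For given $x,y\in\mathbb R$ we construct $e\in\mathcal E^q$ with
$$e(0)=x,\quad|e(1)|=|y|,\quad\|e'\|^2\ge(y-x)^2/L,\quad\|\Pi_Qe\|^2\le C(sx+ry)^2.\tag{14}$$
By Proposition 1 we may prescribe $e(0)=x$ and $\Pi_Qe$.

Suppose $\theta<0$. Then $r\lambda$ has end values $-s$ and $r$, so $\langle r\lambda',1\rangle=1$. Take for $\Pi_Qe$ the constant $sx+ry$. Then (5) gives $e(1)=y$, and the Cauchy–Schwarz inequality gives (14) with $L=C=1$.

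Suppose $\theta>0$. Then $r\lambda$ has end values $s$ and $r$, and it has mean zero because $1\in P$. The function $f=r\lambda'-\langle r\lambda',1\rangle$ lies in $Q$. By (7), $\langle f,\psi\rangle=1$, so $\|f\|^2\ge3$. Take
$$\Pi_Qe=-(sx+ry)f/\|f\|^2.$$
Then $\|\Pi_Qe\|^2\le(sx+ry)^2/3$, and (5) gives $e(1)=-y$. Moreover $\bar e=0$, so $\langle e',\Pi_P\psi\rangle=x-y$ by (7). This gives (14) with $C=1/3$ and $L=\|\Pi_P\psi\|^2\le1/3$, hence also with $L=C=1$. For a fictitious-point element, $L=\mu(1-\mu)$ by (10).

Given a vector $(x_0,\dots,x_N)$, rescale these functions to the cells. Multiply them successively by $\pm1$ so that they join continuously. The result $e\in\mathcal E^q$ satisfies $|e(z_i)|=|x_i|$, $\|e'\|^2\ge\mathsf a(x)$ and $\|\Pi_Qe\|^2\le\mathsf b(x)$. Insert it in (4). ∎

The following estimate is the core of the paper. Here $\operatorname{agm}(a,b)$ is the common limit of the iteration $(a,b)\mapsto(\frac{a+b}2,\sqrt{ab})$. It is symmetric, homogeneous and nondecreasing in each variable, and $\operatorname{agm}(a,0)=0$.

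**Proposition 5.** *For a chain put*
$$\alpha=\min\Omega_\pm,\quad\beta=\max\Omega_\pm,\quad T=\Big(\sum_iL_i\sum_iC_i\Big)^{1/2},\quad\gamma_i=(L_iC_is_ir_i)^{-1/2}.$$
*Then*
$$\operatorname{agm}\Big(\frac2\alpha,\frac2\beta\Big)\le\frac TN\tan\frac{\pi}{4N}\tag{15}$$
*and*
$$\alpha T+\frac\pi2\ge2\sum_i\sqrt{1+\alpha^2/\gamma_i^2}.\tag{16}$$

**Proof.** See Appendix A. ∎

### 4.3 The aggregated model

The first theorem answers Problem 1 up to a factor $1+O(1/N)$.

**Theorem 1.** *Consider fictitious-point elements.*

1. *If $\mu_i=\sin^2(\pi/8)$ for all $i$, then on every mesh*
$$\tau_+\ge\frac{\min_ih_i}{4\sqrt3},\qquad\Theta=(3-2\sqrt2)^N.$$
2. *For every mesh and all $\mu_1,\dots,\mu_N$,*
$$\max(\tau_+,\tau_-)\le\frac{\ell}{4\sqrt3\,N}\Big(1-\frac\pi{4N}\Big)^{-2}.$$
3. *On uniform meshes with a fixed position $\mu<1/2$,*
$$\lim_{N\to\infty}N\tau_+/\ell=(1-2\mu)\sqrt{\mu(1-\mu)/3}.$$
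*This limit is maximal only at $\mu=\sin^2(\pi/8)$.*

**Proof.** Item 1 is Proposition 2 with $1-2\mu=1/\sqrt2$ and $\mu(1-\mu)=1/8$.

For the chain (13) we have $\gamma_i^{-1}=L_i/\sqrt3$ and $T^2=\frac\ell3\sum L_i$. Hence $\sum\gamma_i^{-1}=\sqrt3\,T^2/\ell$. Put $X=\alpha T$. By (16) and the triangle inequality in $\mathbb R^2$,
$$\Big(X+\frac\pi2\Big)^2\ge4N^2+\frac{12X^2T^2}{\ell^2}\ge\frac{8\sqrt3\,NXT}{\ell}=\frac{8\sqrt3\,NX^2}{\alpha\ell}.\tag{17}$$
In particular $X+\pi/2\ge2N$, so $X/(X+\pi/2)\ge1-\frac\pi{4N}$. Thus $\alpha\ell\ge8\sqrt3N(1-\frac\pi{4N})^2$. Since $\tau_\pm\le2/\alpha$, item 2 follows.

For constant $\mu$ we have $12T^2/\ell^2=4\mu(1-\mu)$. The first inequality in (17) then gives $\liminf X/N\ge2/(1-2\mu)$. As $\tau_+\le2T/X$, this matches the lower bound (8). Finally, with $d=1-2\mu$, the square of the limit is $d^2(1-d^2)/12$, which is maximal only at $d^2=1/2$. ∎

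The optimal point is a zero of the second Chebyshev polynomial of the cell, namely the one nearer to the end where $e^q$ is prescribed. The next two theorems answer Problem 2.

**Theorem 2.** *Every discretization with $N$ elements in the sense of Definition 1 satisfies*
$$\operatorname{agm}(\tau_+,\tau_-)\le\frac\ell N\tan\frac\pi{4N}.\tag{18}$$
*For every $N$, equality holds for the lowest-order element on the uniform mesh. For fictitious-point elements, on every mesh and for every placement,*
$$\operatorname{agm}(\tau_+,\tau_-)\le\frac{\ell}{2\sqrt3\,N}\tan\frac\pi{4N}.\tag{19}$$

**Proof.** We may assume $\tau_\pm>0$. Combine Proposition 4 with (15). The chain (12) has $T=\ell$, and the chain (13) has $T\le\ell/(2\sqrt3)$.

For the lowest-order element on the uniform mesh, $\|e'\|^2$ and $\|\Pi_Qe\|^2$ are exactly the forms $\mathsf a$ and $\mathsf b$ of the nodal values, with $L_i=C_i=h=\ell/N$ and $s_i=1/2$. On $x_0=0$ the eigenvectors are $x_i=\sin(i\xi)$ with $\xi=(2j-1)\pi/(2N)$, $1\le j\le N$. The eigenvalues are $(2/h)^2\tan^2(\xi/2)$. Hence $\tau_+=h\tan\frac\pi{4N}$, and $\tau_-=\tau_+$ by symmetry. ∎

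For $k'\in(0,1]$ let $K$ be the complete elliptic integral of the first kind with modulus $k=\sqrt{1-k'^2}$. Gauss's formula [13, §19.8] states that
$$K=\frac{\pi}{2\operatorname{agm}(1,k')}=\int_0^\infty\frac{d\xi}{\sqrt{(\xi^2+1)(\xi^2+k'^2)}}.\tag{20}$$
The substitution $\xi\mapsto k'/\xi$ shows that the integral is twice its part over $(0,\sqrt{k'})$. Therefore
$$K\le2\operatorname{arsinh}(k'^{-1/2})\le\log(6/k').\tag{21}$$

**Corollary 1.** *If a discretization has $0<\tau_-\le\tau_+$, then*
$$\tau_-\le6\,\tau_+\exp\Big(-\frac{\pi N^2\tau_+}{2\ell}\Big).$$

**Proof.** Take $k'=\tau_-/\tau_+$. By (18), (20) and $\tan\frac\pi{4N}\le\frac1N$, we have $\pi\tau_+/(2K)\le\ell/N^2$. Apply (21). ∎

The resulting exponentially fast mode is analogous to the edge state of a dimerized chain [14].

**Theorem 3.** *Let $\hat\tau_\pm>0$ depend on $N$, with $\log(\hat\tau_+/\hat\tau_-)=o(N)$.*

1. *If $(\hat\tau_+,\hat\tau_-)$ satisfies (18), there are polynomial elements on the uniform mesh with $\tau_\pm\ge(1-o(1))\hat\tau_\pm$.*
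2. *If it satisfies (19), the same is achieved with fictitious-point elements. For $\hat\tau_-\le\hat\tau_+$ one may take*
$$\frac{\mu_i}{1-\mu_i}=\frac{\operatorname{dn}(iK/N,\,k)}{\operatorname{dn}((i-1)K/N,\,k)},\qquad k'=\frac{\hat\tau_-}{\hat\tau_+}.\tag{22}$$

**Proof.** See Appendix B. ∎

For $k'=1$, (22) gives the midpoints. Together with (19) and symmetry, this shows that the model of [4] on a uniform mesh has
$$\tau_+=\tau_-\sim\frac{\pi\ell}{8\sqrt3\,N^2}.$$
Thus the midpoint is asymptotically the best position for maximizing $\min(\tau_+,\tau_-)$. If the inputs are fixed, it loses a factor asymptotic to $2N/\pi$.

**Remark 2.** The barrier (18) depends on the number of elements, and it has no analogue in terms of the state dimension. Take $N=\ell=1$, and let $P=Q$ be the trigonometric polynomials of period $1$ and degree at most $n$. Every $e\in\mathcal E^q$ has the form $v+c\chi$ with $v=\Pi_Qe$ and $\chi=\psi-\Pi_Q\psi$. Here $|\chi|=1$ at both ends, and $\chi'$ is twice the Dirichlet kernel. If $e$ vanishes at an end, then $|c|=|v(0)|\le\sqrt{2n+1}\,\|v\|$. Hence $\|e'\|\le(2\pi n+4n+2)\|v\|$, and both steps are at least of order $1/n$.

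## 5 Example

The transmission line in [4] has $\ell=10$, inductance $1$, capacitance $10^{-2}$ and $N=20$ equal cells. It is driven according to choice $+$. The wave speed is $10$, so its critical steps are $\tau_\pm/10$. The table contains proved bounds, not simulation results.

| Position | Step, choice $+$ | Step, choice $-$ | Direct gain $\Theta$ |
|---|---|---|---|
| $\mu=1/2$ | $\le5.68\cdot10^{-4}$ | $\le5.68\cdot10^{-4}$ | $1$ |
| $\mu=\sin^2(\pi/8)$ | $\ge7.21\cdot10^{-3}$ | $\le4.9\cdot10^{-17}$ | $\le4.9\cdot10^{-16}$ |

The first row follows from (19) and symmetry, and the second from Theorem 1, except for the entry for choice $-$. That entry uses the block $(1,N)$ in (6). Each of $\kappa_i,\lambda_i$ takes the values $1$ and $0$ on its cell, so $\|\kappa_i'\|,\|\lambda_i'\|\ge h^{-1/2}$ and $\tau_-\le2h\Theta$.

Moving the point multiplies the critical step for choice $+$ by more than $12$. By Theorem 1, no mesh and no placement with twenty cells exceeds $7.82\cdot10^{-3}$.

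Formula (6) also explains the matrix pattern reported in [4]. Two block triangular matrices with $2\times2$ blocks allow $4N(N+1)=1680$ nonzero entries, which leaves the $4720$ zeros counted there. At the midpoint, all blocks of $V_+^{-1}$ below the diagonal have the same norm. At the Chebyshev node they decay by the factor $3-2\sqrt2\approx0.17$ per cell.

## 6 Conclusions

The position of the fictitious point decides whether instantaneous power flow is attenuated, transmitted or amplified along the mesh. With fixed inputs, the Chebyshev node gives an asymptotically optimal step and an exponentially small end-to-end feedthrough. With interchangeable inputs, no element of Definition 1 avoids a step of order $N^{-2}$ or smaller for one of the two choices. The arithmetic–geometric mean measures the trade-off between these situations.

The results concern lossless conforming elements and homogeneous media. They do not cover dissipative schemes, or schemes that are rebuilt for each choice of inputs. When the ratio of the two steps is exponential in $N$, (18) remains valid, but we do not claim that it is sharp. Finding the exact trade-off in that range is left open.

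## References

[1] A. J. van der Schaft and B. M. Maschke, "Hamiltonian formulation of distributed-parameter systems with boundary energy flow," *J. Geom. Phys.* 42, 166–194, 2002.

[2] G. Golo, V. Talasila, A. J. van der Schaft and B. Maschke, "Hamiltonian discretization of boundary control systems," *Automatica* 40, 757–771, 2004.

[3] R. Moulla, L. Lefèvre and B. Maschke, "Pseudo-spectral methods for the spatial symplectic reduction of open systems of conservation laws," *J. Comput. Phys.* 231, 1272–1292, 2012.

[4] B. C. van Huijgevoort, S. Weiland and H. J. Zwart, "Structure preserving discretization of 1D nonlinear port-Hamiltonian distributed parameter systems," arXiv:2104.10952, 2021.

[5] C. Castro and S. Micu, "Boundary controllability of a linear semi-discrete 1-D wave equation derived from a mixed finite element method," *Numer. Math.* 102, 413–462, 2006.

[6] S. Ervedoza, "Observability properties of a semi-discrete 1d wave equation derived from a mixed finite element method on nonuniform meshes," *ESAIM Control Optim. Calc. Var.* 16, 298–326, 2010.

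[7] A. K. Aydın, "A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension," arXiv:2612.47355.

[8] P. Kotyczka, B. Maschke and L. Lefèvre, "Weak form of Stokes–Dirac structures and geometric discretization of port-Hamiltonian systems," *J. Comput. Phys.* 361, 442–476, 2018.

[9] O. J. Zobel, "Transmission characteristics of electric wave-filters," *Bell Syst. Tech. J.* 3, 567–620, 1924.

[10] V. A. Marchenko and I. V. Ostrovskii, "A characterization of the spectrum of Hill's operator," *Math. USSR-Sb.* 26, 493–554, 1975.

[11] D. Ingerman, V. Druskin and L. Knizhnerman, "Optimal finite difference grids and rational approximations of the square root. I. Elliptic problems," *Comm. Pure Appl. Math.* 53, 1039–1066, 2000.

[12] H. Brunner, *Collocation Methods for Volterra Integral and Related Functional Differential Equations*, Cambridge University Press, 2004.

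[13] F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[14] W. P. Su, J. R. Schrieffer and A. J. Heeger, "Solitons in polyacetylene," *Phys. Rev. Lett.* 42, 1698–1701, 1979.

[15] C. M. Dafermos, "The second law of thermodynamics and stability," *Arch. Rational Mech. Anal.* 70, 167–179, 1979.

## Appendix A. Proof of Proposition 5

In this appendix the sections of the chain are indexed by $j$, and $\mathrm i$ is the imaginary unit.

**A bounded analytic function.** Let $\mathsf A,\mathsf B$ be the symmetric tridiagonal matrices of $\mathsf a,\mathsf b$. Both are positive semidefinite of rank $N$. The kernel of $\mathsf A$ consists of the constant vectors. The kernel of $\mathsf B$ is spanned by a vector whose entries are nonzero and alternate in sign.

Let $\Delta(\zeta)=\det(\mathsf A+\zeta^2\mathsf B)$. Let $\Delta_+,\Delta_-,\Delta_0$ be the principal minors obtained by deleting index $0$, index $N$, and both, with $\Delta_0=1$ if $N=1$. Put
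$$R=\frac{\Delta\,\Delta_0}{\Delta_+\Delta_-}.$$

For $\operatorname{Re}\zeta>0$, the matrix $\zeta^{-1}\mathsf A+\zeta\mathsf B$ has positive definite Hermitian part. So do its principal submatrices and their inverses. By Cramer's rule, $\zeta\Delta_0/\Delta_-$ and $\zeta\Delta_+/\Delta$ have positive real part. Their quotient $R$ is therefore holomorphic and omits $(-\infty,0]$. With the principal square root,
$$S=\frac{1-\sqrt R}{1+\sqrt R}=\frac{1-R}{(1+\sqrt R)^2}$$
is holomorphic in the right half-plane, and $|S|<1$ there.

The off-diagonal entries of $\mathsf A+\zeta^2\mathsf B$ are $-(1-\zeta^2/\gamma_j^2)/L_j$. The Desnanot–Jacobi determinant identity gives
$$1-R=\frac1{\Delta_+\Delta_-}\prod_j\frac{(1-\zeta^2/\gamma_j^2)^2}{L_j^2}.$$
Hence every section contributes a double zero of $S$ at $\zeta=\gamma_j$.

**Boundary behaviour.** Put $\Lambda=\prod_jL_j^{-1}$. All cofactors of $\mathsf A$ equal $\Lambda$, and $\Delta_0(0)=\Lambda\sum L_j$. Thus $\Delta=\zeta^2\Lambda\sum C_j+O(\zeta^4)$ and $R=T^2\zeta^2+O(\zeta^4)$. Consequently
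$$\log|S(\zeta)|=-2T\zeta+o(\zeta)\qquad(\zeta\downarrow0).\tag{A.1}$$

Next take $\zeta=\mathrm i\omega$ with $|\omega|>\alpha$. The form $\mathsf a-\omega^2\mathsf b$ is negative definite on at least one of the two hyperplanes, and it is positive on $\ker\mathsf B$. It therefore has $N$ negative eigenvalues and one positive eigenvalue. It is also negative definite on the intersection of the hyperplanes. Hence $\Delta\Delta_0<0$.

If $|\omega|>\beta$, the form is negative definite on both hyperplanes, so $R<0$. If $\alpha<|\omega|<\beta$, its restriction to the second hyperplane has $N-1$ negative eigenvalues and one positive eigenvalue. Then $\Delta_+\Delta_-<0$ and $0<R<\infty$.

As polynomials in $\zeta^2$, the determinants $\Delta_\pm$ and $\Delta_0$ have degrees $N$ and $N-1$ and positive leading coefficients. The polynomial $\Delta$ has degree $N$ and leading coefficient $\operatorname{tr}(\mathsf A\operatorname{adj}\mathsf B)>0$. So $R\sim c\zeta^{-2}$ at infinity, with $c>0$. We conclude:

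- $S$ continues analytically across the segments $\pm\mathrm i(\alpha,\beta)$ and is real on them.
- $S$ continues analytically across the arc $\Gamma=\{\mathrm i\omega:|\omega|>\beta\}\cup\{\infty\}$. On this arc $|S|=1$ and $S\ne-1$.

**Passage to a strip.** Put $G=\operatorname{agm}(\alpha,\beta)$ and
$$w(\zeta)=G\int_0^\zeta\frac{d\xi}{\sqrt{(\xi^2+\alpha^2)(\xi^2+\beta^2)}}.$$
By (20), $w(\infty)=\pi/2$. This Schwarz–Christoffel map takes the right half-plane onto a rectangle $0<\operatorname{Re}w<\pi/2$, $|\operatorname{Im}w|<\eta$. The segments $\pm\mathrm i(\alpha,\beta)$ go to the horizontal sides, and $\Gamma$ goes to the right side. If $\alpha=\beta$, then $w=\arctan(\zeta/\alpha)$ and $\eta=\infty$. In that case only the terms with $n=0$ occur below.

Regard $S$ as a function of $w$. Repeated reflection in the horizontal sides extends it to a holomorphic function on the strip $0<\operatorname{Re}w<\pi/2$, bounded by $1$. With $w_j=w(\gamma_j)\in(0,\pi/2)$, each pair $(j,n)$, $n\in\mathbb Z$, contributes a double zero at $c=w_j+2\mathrm in\eta$.

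The function
$$B_c(w)=\frac{\sin(c-w)}{\sin(\bar c+w)}$$
maps the strip conformally onto the unit disc and vanishes at $c$. By repeated use of the Schwarz lemma,
$$\log|S|\le2\sum\log|B_c|\tag{A.2}$$
for every finite set of pairs $(j,n)$. We use this inequality on both sides of the strip.

**The left side.** As $w\downarrow0$, we have $\log|B_c(w)|=-2w\operatorname{Re}\cot c+o(w)$ and $\zeta\sim\alpha\beta w/G$. All numbers $\operatorname{Re}\cot c$ are positive. Thus (A.1) and (A.2) give
$$\frac{\alpha\beta T}{G}\ge2\sum_j\Psi(w_j),\qquad\Psi(w)=\sum_{n\in\mathbb Z}\frac{\sin2w}{\cosh4n\eta-\cos2w}\ge\cot w.\tag{A.3}$$

**The right side.** At $w=\pi/2+\mathrm iy$ with $|y|<\eta$, both sides of (A.2) vanish. The outward derivative of the left side is therefore at least that of the right side. By the Cauchy–Riemann equations,
$$\frac{d}{dy}\arg S\Big(\frac\pi2+\mathrm iy\Big)\ge\sum_{j,n}\frac{4\sin2w_j}{\cosh(2y-4n\eta)+\cos2w_j}.$$
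Integrate over $|y|<\eta$. The left side gives at most $2\pi$, because $S\ne-1$. The right side gives
$$\sum_j\int_{\mathbb R}\frac{4\sin2w_j\,dy}{\cosh2y+\cos2w_j}=8\sum_jw_j.$$
Hence
$$\sum_jw_j\le\frac\pi4.\tag{A.4}$$

**Proof of (15).** The cotangent is convex and decreasing on $(0,\pi/2)$. So (A.3) and (A.4) give $\alpha\beta T/G\ge2N\cot\frac\pi{4N}$. Since $\operatorname{agm}(2/\alpha,2/\beta)=2G/(\alpha\beta)$, this is (15).

**Proof of (16).** Use elliptic functions with $k'=\alpha/\beta$, so that $K=\pi\beta/(2G)$. Let $E\le\pi/2$ be the complete integral of the second kind, and put $u=2Kw/\pi$. Substitution in the integral for $w$ shows that $\zeta=\alpha\operatorname{sn}u/\operatorname{cn}u$ and that the nome is $e^{-2\eta}$. In particular, for $u_j=2Kw_j/\pi$,
$$1/\operatorname{sn}u_j=\sqrt{1+\alpha^2/\gamma_j^2}.$$

The series $\Psi$ is the standard expansion of $\vartheta_1'/\vartheta_1$ [13, §20.5]. The function $\operatorname{sn}$ is a constant multiple of $\vartheta_1/\vartheta_4$, and the logarithmic derivative of $\vartheta_4$ with respect to $u$ is Jacobi's zeta function [13, §§22.2, 22.16]. Hence
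$$\frac\pi{2K}\Psi(w)=\frac{\operatorname{cn}u\operatorname{dn}u}{\operatorname{sn}u}+\int_0^u\operatorname{dn}^2v\,dv-\frac EKu.$$
On $(0,K)$ we have $\operatorname{dn}\ge\operatorname{cn}>0$. The first term is thus at least $\operatorname{cn}^2u/\operatorname{sn}u$, and the integral is at least $\operatorname{sn}u$. Therefore
$$\frac\pi{2K}\Psi(w)\ge\frac1{\operatorname{sn}u}-\frac EKu.$$
Multiply (A.3) by $\pi/(2K)=G/\beta$, and use $\sum u_j\le K/2$ from (A.4). The result is $\alpha T\ge2\sum_j1/\operatorname{sn}u_j-E$, which implies (16). ∎

## Appendix B. Construction of the extremal elements

We prove Theorem 3. Reflection of $Z$ exchanges $\tau_+$ and $\tau_-$, so assume $k'=\hat\tau_-/\hat\tau_+\le1$. By (21), $K=o(N)$. Put $g=4$ for item 1 and $g=8\sqrt3$ for item 2. By (20), the hypothesis gives
$$\hat\tau_+\le(1+o(1))\frac{2K\ell}{gN^2},\qquad\hat\tau_-=k'\hat\tau_+.\tag{B.1}$$

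**Two families of reference elements.** In each case we need a one-parameter family in which $|\theta|$ takes every value in a left neighbourhood of $1$. As $|\theta|\to1$, the norms $\|V_\pm^{-1}\|$ of the element must stay bounded, and $\|\kappa'\|$, $\|\lambda'\|$ must tend to limits whose product is $g$.

For item 2, take $\mu$ near $1/2$. At $\mu=1/2$, the function $\kappa$ has nodal values $1,-1,1$, and $\lambda=6z^2-6z+1$. So $\|\kappa'\|=4$ and $\|\lambda'\|=2\sqrt3$. All the quantities involved are continuous in $\mu$, by the formulas in the proof of Proposition 2.

For item 1, let $\phi_n$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\xi_n=1/(2\sqrt{4n^2-1})$. Then $V\phi_0=\frac12\phi_0+\xi_1\phi_1$, and $V\phi_n=\xi_{n+1}\phi_{n+1}-\xi_n\phi_{n-1}$ for $n\ge1$. For small $\varepsilon\ge0$ take
$$P=\operatorname{span}\{1,\phi_2+\varepsilon\phi_1\},\qquad Q=\operatorname{span}\{1,\phi_3+\varepsilon\phi_1\}.$$
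Pairing $V$ with these bases gives the matrix
$$M=\begin{bmatrix}1/2&-\varepsilon\xi_1\\\varepsilon\xi_1&\xi_3-\varepsilon\xi_2\end{bmatrix},$$
and pairing $V^*$ gives $\operatorname{diag}(1,0)-M$. Both are invertible near $\varepsilon=0$. The coefficient vector of $-\kappa'$ is the first column of $M^{-1}$, so
$$\theta=1-\Big(\frac12+\frac{\varepsilon^2\xi_1^2}{\xi_3-\varepsilon\xi_2}\Big)^{-1}.$$
This covers a right neighbourhood of $-1$. At $\varepsilon=0$ we have $\lambda=-\kappa=\psi$, so $\|\kappa'\|=\|\lambda'\|=2$.

**The profile.** Put $h=\ell/N$ and $\varphi(z)=\operatorname{dn}(Kz/\ell,k)$. This function is positive and nonincreasing on $Z$, and $|(\log\varphi)'|\le K/\ell$. Since $K/N\to0$, for large $N$ we can choose elements from the family with
$$|\theta_i|=\varphi(z_i)/\varphi(z_{i-1}).$$
For item 2 this is (22).

By (6), a nonzero off-diagonal block $(i,j)$ of either inverse has norm
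$$\|\kappa_i'\|\,\|\lambda_j'\|\,\frac{\varphi(z_{i-1})}{\varphi(z_j)}=\frac{g+o(1)}h\,\frac{\varphi(z)}{\varphi(z')},$$
uniformly in $i$, $j$, $z\in Z_i$ and $z'\in Z_j$. The diagonal blocks are $O(1/h)$.

The norm of a block matrix is at most the norm of the matrix of its block norms. The latter is $1/h$ times the norm of the integral operator with the corresponding step kernel. Comparing nonnegative kernels, we obtain
$$\begin{aligned}
\|V_+^{-1}\|&\le(g+o(1))\,h^{-2}\,\|\varphi V\varphi^{-1}\|+O(1/h),\\
\|V_-^{-1}\|&\le(g+o(1))\,h^{-2}\,\|\varphi V^*\varphi^{-1}\|+O(1/h).
\end{aligned}\tag{B.2}$$

**The weighted norms.** The number $\|\varphi V\varphi^{-1}\|^{-2}$ is the minimum of $\|\varphi F'\|^2/\|\varphi F\|^2$ subject to $F(0)=0$. For $V^*$ the constraint is $F(\ell)=0$. Both are lowest Sturm–Liouville eigenvalues, with a Neumann condition at the free end.

In the variable $u=Kz/\ell$, the functions $\operatorname{sd}=\operatorname{sn}/\operatorname{dn}$ and $\operatorname{cd}=\operatorname{cn}/\operatorname{dn}$ satisfy $\operatorname{dn}^2\operatorname{sd}'=\operatorname{cn}$ and $\operatorname{dn}^2\operatorname{cd}'=-k'^2\operatorname{sn}$. Hence
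$$-(\operatorname{dn}^2\operatorname{sd}')'=\operatorname{dn}^2\operatorname{sd},\qquad-(\operatorname{dn}^2\operatorname{cd}')'=k'^2\operatorname{dn}^2\operatorname{cd}.$$
They are positive on $(0,K)$ and satisfy the two respective pairs of boundary conditions, so they are the ground states. It follows that
$$\|\varphi V\varphi^{-1}\|=\frac\ell K,\qquad\|\varphi V^*\varphi^{-1}\|=\frac{\ell}{k'K}.$$
Since $K=o(N)$, the terms $O(1/h)$ in (B.2) are of lower order. Therefore
$$\tau_+\ge(1-o(1))\frac{2K\ell}{gN^2},\qquad\tau_-\ge(1-o(1))\frac{2k'K\ell}{gN^2}.$$
Comparison with (B.1) completes the proof. ∎

## Appendix C. Proof of Proposition 3

We apply the relative energy method [15] to the integrated equations (3). This avoids the inverses $V_\pm^{-1}$, which may be exponentially large.

Put $\mathcal H=\mathcal H_p+\mathcal H_q$, $\Pi=\Pi_P\oplus\Pi_Q$ and $h=\max h_i$. Let $J(p,q)=(-V^*q,Vp)$ for choice $+$, and $J(p,q)=(Vq,-V^*p)$ for choice $-$. In both cases $J$ is skew-adjoint. The exact solution satisfies
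$$J\dot x+\nabla\mathcal H(x)=u,$$
where $u$ is the pair of prescribed values of $e^p$ and $e^q$. System (3) is the Galerkin projection of this equation onto $P\times Q$. By Proposition 2 it is an explicit differential equation. Its right-hand side is globally Lipschitz, so $x_N$ exists on $[0,t_*]$.

Write $\hat x=\Pi x$ and $\epsilon=x_N-\hat x$. Subtract the two equations and test with $\dot\epsilon$. Since $\langle J\dot\epsilon,\dot\epsilon\rangle=0$,
$$\langle\nabla\mathcal H(x_N)-\nabla\mathcal H(\hat x),\dot\epsilon\rangle=\langle\rho,\dot\epsilon\rangle,\qquad\rho=J(\dot x-\Pi\dot x)+\nabla\mathcal H(x)-\nabla\mathcal H(\hat x).$$

The projection $\Pi$ is bounded in $L^\infty$ by an absolute constant, since it consists of averages and of projections onto affine functions. For any $f$, the difference $f-\Pi f$ has mean zero on each cell, so $\|J(f-\Pi f)\|\le h\|f\|$. For $f\in H^1$ we also have $\|f-\Pi f\|\le h\|f'\|$. These facts give $\|\rho\|+\|\dot\rho\|\le Ch$ and $\|\Pi\dot x\|_\infty\le C$, with $C$ independent of the mesh and the placement.

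The relative energy
$$\mathcal R=\int_Z\big[\mathcal H(x_N)-\mathcal H(\hat x)-\nabla\mathcal H(\hat x)\cdot\epsilon\big]$$
satisfies $\mathcal R\ge c\|\epsilon\|^2$ and $\mathcal R(0)=0$. Moreover,
$$\dot{\mathcal R}=\langle\rho,\dot\epsilon\rangle+\big\langle\nabla\mathcal H(x_N)-\nabla\mathcal H(\hat x)-\nabla^2\mathcal H(\hat x)\epsilon,\;\Pi\dot x\big\rangle\le\langle\rho,\dot\epsilon\rangle+C\|\epsilon\|^2.$$
Integration by parts in time gives
$$c\|\epsilon(t)\|^2\le Ch\|\epsilon(t)\|+C\int_0^t\big(h\|\epsilon\|+\|\epsilon\|^2\big).$$
By the inequalities of Young and Gronwall, $\|\epsilon\|\le Ch$ on $[0,t_*]$. Since also $\|x-\hat x\|\le Ch$, the proposition follows. ∎
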